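\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[sf,bf]{titlesec}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
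\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\sffamily Bregman Proximal Gradient Monte Carlo\\ with Square-Root Dimension Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a sampling counterpart of the Bregman proximal gradient algorithm. The target is $\pi\propto\e^{-f-g}$ on $\RR^d$, where $f$ is $\beta$-smooth and $f+g$ is $\alpha$-strongly convex relative to a mirror map, and $g$ is an arbitrary known convex function. If the mirror map is a log-Laplace transform, then $\tO((1+\beta\sqrt d)/\alpha)$ first-order queries to $f$ produce a sample from a cold start, with polylogarithmic dependence on the accuracy. Entropies, logarithmic barriers and log-partition functions are covered, and neither self-concordance nor a Lipschitz bound is assumed. The result extends to every self-concordant mirror map at an additive cost. It rests on a sharp inequality: every convex summand of the potential of a log-concave measure has variance at most $d$ once a linear function is subtracted. We also show that polylogarithmically many gradients suffice to find a nearly optimal linear function, although the gradient at the mean or at the mode can fail to provide one.
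\end{abstract}

\section{Introduction}
Composite convex optimization does not need a Lipschitz gradient. If $f$ is $\beta$-smooth and $f+g$ is $\alpha$-strongly convex relative to a mirror map, the Bregman proximal gradient algorithm converges linearly, at a rate determined by $\kappa=\beta/\alpha$ alone \citep{bbt,lfn}. The nonsmoothness of $g$ costs nothing, and neither does the variation of the Hessian of the mirror map. Guarantees for sampling in mirror geometries are much less satisfactory. They restrict third derivatives, require Lipschitz potentials or warm starts, or replace $g$ by a smooth surrogate.

In this paper we remove these requirements for a large class of mirror maps. The resulting complexity is $\tO(\kappa\sqrt d+1/\alpha)$, and the second term can be dropped for many of the usual geometries.

\subsection{Bregman Proximal Algorithms for Optimization and Sampling}
Our task is to sample from
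\begin{equation}\label{eq:target}
\pi\propto\e^{-U},\qquad U=f+g .
\end{equation}
The mirror map $\psi$ and the convex function $g$ are known. The function $f$ is available through \emph{queries}, each returning $f(x)$ and $\nabla f(x)$ at one point. With $D_\psi$ the Bregman divergence, the optimization algorithm is
\begin{equation}\label{eq:bpg}
x_{k+1}=\argmin_x\ \Big\{g(x)+\dotp{\nabla f(x_k)}{x}+\tfrac1\lambda D_\psi(x,x_k)\Big\}.
\end{equation}
\citet{lauliu} sought a sampling version of \eqref{eq:bpg}. They run a mirror-Langevin algorithm with $g$ replaced by its Bregman--Moreau envelope. Their bound is $\tO(d/\varepsilon^2)$ in a modified Wasserstein distance, times the square of a smoothness constant that grows as the envelope is tightened. It also requires the modified self-concordance constant of the mirror map to be smaller than $\alpha/2$.

The bias of the envelope can be avoided by replacing its infimum with an integral. This leads to Gibbs sampling of a joint law
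\begin{equation}\label{eq:joint}
\pi(\diff x)\,\e^{-D_\psi(x,y)/\lambda}\,\nu(\diff y).
\end{equation}
The first marginal is $\pi$ exactly when $\int\e^{-D_\psi(x,y)/\lambda}\nu(\diff y)=1$, and this identity makes $\e^{\psi/\lambda}$ a Laplace transform. Log-Laplace transforms are therefore the natural mirror maps for unbiased Bregman proximal sampling.

The chain needs about $1/(\alpha\lambda)$ steps, and the difficulty is to draw $x$ given $y$ when $\lambda$ is large. If $f$ is linearized as in \eqref{eq:bpg}, the error at a typical point can be of order $\beta\lambda d$. This permits only $\lambda\approx1/(\beta d)$. In Euclidean geometry, Gaussian concentration shows that the error fluctuates by no more than $\beta\lambda\sqrt d$. That argument uses a fixed norm, whereas $\nabla^2\psi$ may vary by unbounded factors over the bulk of the conditional law.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, is the bound $\tO(\kappa\sqrt d+1/\alpha)$ for every log-Laplace mirror map and every convex $g$. Corollary~\ref{cor:sc} gives $\tO(\kappa\sqrt d+M^2d/\alpha)$ for every $M$-self-concordant mirror map, and $\tO(\kappa\sqrt d+M^2/\alpha)$ for separable ones. We know of no earlier high-accuracy bound that is sublinear in $d$ for an arbitrary convex $g$ in a non-Euclidean geometry. Three of the ingredients hold for arbitrary convex reference functions.
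\begin{enumerate}[label=(\roman*)]
\item A sharp variance inequality shows that \emph{some} linearization has fluctuations of order $\beta\lambda\sqrt d$ (Theorem~\ref{thm:var}).
\item A matrix-weighted average of polylogarithmically many gradients finds such a linearization (Proposition~\ref{prop:slope}).
\item A Bregman proximal sampling step of size $\lambda\approx1/(\beta\sqrt d)$ can then be carried out with polylogarithmically many queries (Theorem~\ref{thm:step}).
\end{enumerate}
We count queries to $f$ only. Operations on known distributions, such as sampling and computing means and covariances, are treated as exact and free.

\subsection{Related Work}
\subsubsection{Mirror-Langevin Algorithms}
\citet{zhang} and \citet{li} analyze the Euler discretization under modified self-concordance. \citet{ahn} assume self-concordance and a relatively Lipschitz potential, and obtain bounds linear in $d$ and polynomial in $1/\varepsilon$. Under assumptions of the same kind, \citet{sww} remove the discretization bias by a Metropolis filter, and \citet{ccrz} study exact simulation of the diffusion. These results do not allow a general nonsmooth term.

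\subsubsection{Proximal Samplers}
The Euclidean proximal sampler \citep{lst,ccsw} has complexity $\tO(\kappa\sqrt d)$ \citep{fyc,ac}. \citet{liuchewi} prove this for an arbitrary convex $g$, which is the quadratic case of our theorem. For smooth Euclidean targets, smaller powers of $d$ are known \citep{cclz,ygc,oaisub}.

The log-Laplace proximal sampler is due to \citet{gllst}. \citet{gst} introduced the version with $n$ observations, which is our outer chain, and proved $\chi^2$ contraction under a mirror Poincar\'e inequality. These two papers are the closest to ours. Their implementation of the conditional step is for potentials that are Lipschitz in a fixed norm, and their mixing bounds depend on the warmness of the start.

\subsubsection{Variance Inequalities for Log-Concave Measures}
Theorem~\ref{thm:var} is a version for summands of the varentropy bound $\Var_\mu V\le d$, where $\mu\propto\e^{-V}$ \citep{nguyen,fmw}. For quadratic summands, an inequality of this type underlies the (B)-theorem of \citet{cfm}. Our proof uses the moment-map calculus of \citet{klartag14}. The device of solving a double-divergence equation in moment coordinates, with an estimate of the type of Lemma~\ref{lem:tensor}, is one that we recall from the work of \citet{oailbm} on the logarithmic Brunn--Minkowski conjecture, which concerns symmetric bodies. We claim no priority for that device. We use no result from that work, and we prove the estimate we need in full, without symmetry.

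\subsection{Notation}
Throughout, $d\ge2$, and $c,C$ are positive universal constants that may change from line to line. The notation $\tO$ hides powers of logarithms of the parameters and of the accuracy. For functions on a convex set, $f_1\preceq f_2$ means that $f_2-f_1$ is convex. For symmetric matrices, $\preceq$ is the Loewner order. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $|p|_A^2=\dotp{p}{Ap}$. A log-concave probability measure $\mu\propto\e^{-V}$ is always given by a finite convex function $V$ on an open convex set. Its mean and covariance are $a_\mu$ and $\Sigma_\mu$.

\section{Preliminaries}
\begin{definition}[Bregman divergence and transport cost]
For a differentiable convex $\psi$, let $D_\psi(x,y)=\psi(x)-\psi(y)-\dotp{\nabla\psi(y)}{x-y}$. Let $\sD_\psi(\mu,\nu)$ be the infimum of $\Ex D_\psi(X,Y)$ over couplings of $X\sim\mu$ and $Y\sim\nu$.
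\end{definition}

\begin{definition}[Log-Laplace mirror map]
A function $\psi$ on an open convex set $\cX$ is a \emph{log-Laplace mirror map} if $\psi(x)=\log\int\e^{\dotp{\theta}{x}}m(\diff\theta)\in\RR$ on $\cX$ for a Borel measure $m$. For an integer $n\ge1$, put
\[
P_x(\diff\theta)=\e^{\dotp{\theta}{x}-n\psi(x)}\,m^{*n}(\diff\theta).
\]
\end{definition}
The measure $m$ need not have a density or be log-concave. The class is closed under sums and affine substitutions, and
\begin{equation}\label{eq:klchannel}
\KL(P_x\,\|\,P_{x'})=nD_\psi(x',x).
\end{equation}

\begin{definition}[Regression slope]
For a log-concave $\mu$ and $h\in L^2(\mu)$, the \emph{residual variance} is $\cR_\mu(h)=\min_p\Var_\mu(h-\dotp{p}{\cdot})$. The minimizer $p_\mu(h)$ is the \emph{regression slope}. For convex $\Phi$, we also put
\[
\cJ_\mu(\Phi)=\Ex_\mu\dotp{x-a_\mu}{\nabla\Phi(x)}\ \ge\ \Ex_\mu\Phi-\Phi(a_\mu)\ \ge\ 0 .
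\]
\end{definition}

We use the following known results. The first is classical.

\begin{fact}\label{fact:lc}
Let $\mu\propto\e^{-V}$ be log-concave, and let $Y$ be an affine function with mean $0$ and variance $s^2>0$ under $\mu$. Then $s\le C\Ex|Y|$, $\Ex\e^{|Y|/(Cs)}\le2$, and the density of $Y$ is at most $1/s$. If $\frac12|\cdot|_B^2\preceq V$ with $B\succ0$, then $\Sigma_\mu\preceq B^{-1}$.
\end{fact}

\begin{fact}\label{fact:kls}
If $X$ is isotropic and log-concave and $\xi$ is an independent standard Gaussian vector, then $\Ex\Cov(X\mid X+\xi)\succeq(c/\log d)I$.
\end{fact}
Indeed, the Poincar\'e constant $C_{\mathrm P}$ of $X$ is at most $C\log d$ \citep{klartag23}, and $\Ex\Var(F(X)\mid X+\xi)\ge\Var F(X)/(1+C_{\mathrm P})$ for every $F$ \citep[Theorem 4]{ccsw}.

\begin{fact}[\citealp{bl,ce}]\label{fact:transport}
If $\rho\propto\e^{-W}$ and $a\psi\preceq W$ with $a>0$, then $a\,\sD_\psi(\nu,\rho)\le\KL(\nu\,\|\,\rho)$ for every probability measure $\nu$.
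\end{fact}
No smoothness of $W$ is needed here. Couple $X\sim\nu$ and $Y\sim\rho$ by the Brenier map, and let $\nu_t$ be the law of $X_t=tX+(1-t)Y$. Displacement convexity of entropy gives $0\le\KL(\nu_t\|\rho)\le t\,\KL(\nu\|\rho)-a\Ex[t\psi(X)+(1-t)\psi(Y)-\psi(X_t)]$. Now divide by $t$ and let $t\downarrow0$.

\begin{fact}[Moment maps]\label{fact:moment}
Let $\mu\propto\e^{-V}$ be centered, with $V\in C^\infty(\RR^d)$ and $\nabla^2V\succeq\delta I$ for some $\delta>0$. There is a smooth convex $w$ on $\RR^d$ such that $\nabla w$ is a diffeomorphism of $\RR^d$ carrying $\e^{-w(y)}\diff y$ to $\mu$, and $0\prec\nabla^2w\preceq\delta^{-1}I$.
\end{fact}
Existence is due to \citet{ck}. For the Hessian bound, see \citet{klartag14} and \citet[Section 2]{fathi}. Smoothness follows from Caffarelli's regularity theory in the form given by \citet{cf}.

\section{The Bregman Proximal Gradient Sampler}
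\subsection{Assumptions and Related Properties}
\begin{assumption}\label{as:functions}
Let $\psi$ be a differentiable convex function on an open convex set $\cX$, and let $0<\alpha\le\beta$ and $\kappa=\beta/\alpha$.
\begin{enumerate}[label=(\roman*)]
\item The function $f$ is differentiable on $\cX$, and $-\beta\psi\preceq f\preceq\beta\psi$.
\item The function $g\colon\RR^d\to\RR\cup\{+\infty\}$ is convex, and $\alpha\psi\preceq U=f+g$ on $\cX$.
\item We have $0<\int_\cX\e^{-U}<\infty$, and a minimizer $x_\star\in\cX$ of $U$ is given.
\end{enumerate}
\end{assumption}
The target \eqref{eq:target} lives on $\cX\cap\operatorname{int}\operatorname{dom}g$. Constraints may be included in $g$, and $f$ need not be convex. Supplying the minimizer is the usual way to separate the cost of sampling from that of optimization.

The next inequality takes the place of Gaussian concentration. Proofs of the statements in this section and the next are in Appendix~\ref{sec:proofs}.

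\begin{theorem}[Variance of a convex summand]\label{thm:var}
Let $\mu\propto\e^{-V}$ be log-concave, and let $\eta>0$. If $-\eta\Phi\preceq h\preceq\eta\Phi$ and $\Phi\preceq V$, then
\[
\cR_\mu(h)\le\eta^2\cJ_\mu(\Phi)\le\eta^2d .
\]
\end{theorem}
Equality holds throughout for $V=\Phi=\|\cdot\|_1$ and $h=\eta V$. The subtraction of a linear function is necessary, because the hypotheses do not see the linear part of $h$. Applying the theorem to exponential tilts of $\mu$ gives tail bounds.

\begin{corollary}\label{cor:tail}
Let $\mu\propto\e^{-V}$ be log-concave. Suppose that $-\eta V\preceq r\preceq\eta V$, $\Ex_\mu r=0$, and $\sigma^2\ge\max\{\eta^2d,\Var_\mu r\}$. Then $\Ex_\mu\e^{|r|/(C\sigma)}\le2$.
\end{corollary}

\subsection{Estimating the Regression Slope}
To use Theorem~\ref{thm:var}, we must find $p_\mu(h)$ to accuracy about $\eta\sqrt d$ in the norm $|\cdot|_{\Sigma_\mu}$. A single gradient at a central point does not do this.

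\begin{remark}
Let $b=d^{-2}e_1$, $V(x)=d\|x-b\|_\infty+d\|x+b\|_\infty$ and $h(x)=\eta d\|x-b\|_\infty$. The origin is the mean and a mode of $\mu$, and $|\nabla h(0)|_{\Sigma_\mu}$ is of order $\eta d$. However, $\mu$ is even and $h$ is within $\eta/d$ of an even function, so $|p_\mu(h)|_{\Sigma_\mu}\le\eta/d$.
\end{remark}

We instead shrink $\mu$ at random until $h$ is almost affine on it, query the gradient there, and weight the answer by the covariance that remains. The shrinking is the affine-invariant localization of \citet{eldan}, preceded by one Gaussian observation. It involves only the known measure $\mu$.

Choose coordinates in which $\mu$ is isotropic. Let $\mu_t\propto\exp(\dotp{z_t}{x}-\frac12|x|^2_{B_t})\mu$ have mean $a_t$ and covariance $\Sigma_t$, where
\begin{equation}\label{eq:loc}
z_0=X+\xi,\quad B_0=I,\qquad
\diff z_t=\Sigma_t^{-1}a_t\,\diff t+\Sigma_t^{-1/2}\diff W_t,\quad \diff B_t=\Sigma_t^{-1}\diff t .
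\end{equation}
Here $X\sim\mu$, the standard Gaussian vector $\xi$ and the Brownian motion $W$ are independent. Stop at $t=\log d$, and record $A=\e^t\Sigma_t$ and $G=\nabla h(a_t)$. This costs one query. From $N=\lceil C\log^2d\rceil$ independent copies, form
\begin{equation}\label{eq:ls}
\Big(\sum_{i=1}^NA_i\Big)^{-1}\sum_{i=1}^NA_iG_i .
\end{equation}
The procedure $\mathsf{Slope}(\mu,\delta)$ computes $\lceil C\log(1/\delta)\rceil$ independent estimates \eqref{eq:ls}. It returns the one that is the center of the smallest ball containing more than half of them, expressed in the original coordinates.

\begin{proposition}\label{prop:slope}
Let $\mu\propto\e^{-V}$ be log-concave, let $h$ be differentiable with $-\eta V\preceq h\preceq\eta V$, and let $0<\delta\le1/2$. Then $\mathsf{Slope}(\mu,\delta)$ evaluates $\nabla h$ at most $C\log^2d\,\log(1/\delta)$ times. With probability at least $1-\delta$, its output $\hat p$ satisfies
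\[
|\hat p-p_\mu(h)|_{\Sigma_\mu}\le C\eta\sqrt d\,\log^{3/2}d .
\]
\end{proposition}

\subsection{The Algorithm}
The \emph{ideal chain} with step size $\lambda=1/n$ alternates
\begin{equation}\label{eq:ideal}
\theta_k\sim P_{x_k},\qquad x_{k+1}\sim\rho_{\theta_k},\qquad\text{where}\quad
\rho_\theta\propto\exp\big(-U-n\psi+\dotp{\theta}{\cdot}\big).
\end{equation}
It is the Gibbs sampler for $\pi(\diff x)P_x(\diff\theta)$. When $\theta=n\nabla\psi(y)$, the law $\rho_\theta$ is the conditional law of $x$ in \eqref{eq:joint}. We split its potential into a known part and a small unknown part:
\begin{equation}\label{eq:split}
\rho_\theta\propto\e^{-V-h},\qquad V=g+(n+\beta)\psi-\dotp{\theta}{\cdot},\qquad h=f-\beta\psi .
\end{equation}
Algorithm~\ref{alg} implements \eqref{eq:ideal} with the proposals $\mu^p\propto\e^{-V-\dotp{p}{\cdot}}$. Up to the choice of the linear term, the potential of $\mu^p$ is the objective of \eqref{eq:bpg} with step size $1/(n+\beta)$. Thus sampling replaces minimization, and the regression slope replaces the gradient. That slope depends on the proposal itself, so it is found by a damped fixed-point iteration.

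\begin{algorithm}[ht]
\caption{The Bregman Proximal Gradient Sampler}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $n,K$ and a logarithmic parameter $\ell$. Put $J=\lceil C\ell\rceil$ and $\delta=\e^{-\ell}/(3J)$.
\STATE Put $p_0=\nabla h(x_\star)$, and draw $x_0\sim\pi_0\propto\exp(-g-\beta\psi-\dotp{p_0}{\cdot})$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $\theta\sim P_{x_k}$, and define $V$ by \eqref{eq:split}.
\STATE For $j=0,\dots,J-1$, put $p_{j+1}=\frac12\big(p_j+\mathsf{Slope}(\mu^{p_j},\delta)\big)$.
\STATE Put $r=h-\dotp{p_J}{\cdot}$. Draw independent $X,X'\sim\mu^{p_J}$, and accept $x_{k+1}=X$ with probability $\min\{1,\frac12\e^{r(X')-r(X)}\}$. Make at most $J$ attempts.
\ENDFOR
\STATE \textbf{Output:} $x_K$. If a proposal is not integrable or all attempts fail, stop and output $x_0$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\begin{theorem}[Main result]\label{thm:main}
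Let $\psi$ be a log-Laplace mirror map, let Assumption~\ref{as:functions} hold, and let $0<\varepsilon<1$. Put
\[
\ell=C\log\frac{\e d\kappa(1+\alpha^{-1})}{\varepsilon},\qquad
n=\big\lceil C\beta\sqrt d\,\ell^{5/2}\big\rceil,\qquad
K=1+\big\lceil(1+n/\alpha)\ell\big\rceil .
\]
Then the output law of Algorithm~\ref{alg} is within $\varepsilon$ of $\pi$ in total variation. On every run, the number of queries to $f$ is at most
\[
C\Big(\kappa\sqrt d+\frac1\alpha\Big)\ell^{8}.
\]
\end{theorem}

The proof combines two statements. The first concerns a single proximal step and makes no use of log-Laplace structure.

\begin{theorem}[One proximal step]\label{thm:step}
Let $V$ be any known convex function on an open convex set. Let $h$ be differentiable with $-\eta V\preceq h\preceq\eta V$, and let $\rho\propto\e^{-V-h}$ and $\mu^{p_0}$ be probability measures. Suppose that
\[
\ell\ge\log(\e d),\qquad \KL(\rho\,\|\,\mu^{p_0})\le\e^\ell,\qquad \eta\le\frac{c}{\sqrt d\,\ell^{5/2}} .
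\]
Then lines 5 and 6 of Algorithm~\ref{alg} make at most $C\ell^4$ queries to $h$, and produce a law within $\e^{-\ell}$ of $\rho$ in total variation.
\end{theorem}
Up to logarithms, no larger $\eta$ is possible with linearized proposals. If $V=|\cdot|^2/2$, $h=\eta V$ and $\eta\sqrt d\to\infty$, then the total variation distance between $\rho$ and every $\mu^p$ tends to $1$.

The second statement is a three-point inequality for the ideal chain. It is modeled on the Bregman transport analysis of \citet{ahn}.

\begin{proposition}\label{prop:outer}
Let $\psi$ be a log-Laplace mirror map with $\alpha\psi\preceq U$. The laws $\pi_k$ of the iterates \eqref{eq:ideal} satisfy
\[
\KL(\pi_{k+1}\,\|\,\pi)+(n+\alpha)\,\sD_\psi(\pi,\pi_{k+1})\le n\,\sD_\psi(\pi,\pi_k).
\]
\end{proposition}

Replacing the mirror map by one with a comparable Hessian changes $\kappa$ only by a constant factor. This extends Theorem~\ref{thm:main} beyond log-Laplace transforms. Call $\varphi$ \emph{$M$-self-concordant} if it is $C^3$ with positive definite Hessian on an open convex set, tends to $+\infty$ at the boundary, and satisfies $|\nabla^3\varphi[u,u,u]|\le2M|u|^3_{\nabla^2\varphi}$.

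\begin{corollary}\label{cor:sc}
Let $\varphi(x)=\sum_j\varphi_j(A_jx+b_j)$ be a finite sum, where each $\varphi_j$ is an $M$-self-concordant function of at most $k$ variables and $M>0$. If Assumption~\ref{as:functions} holds with $\varphi$ in place of $\psi$, then $\pi$ can be sampled to total variation error $\varepsilon$ with
\[
\tO\big(\kappa\sqrt d+M^2k/\alpha\big)
\]
queries. In particular, $k=d$ covers every $M$-self-concordant mirror map.
\end{corollary}

\section{Examples}
In each example, $g$ is an arbitrary convex function.

\paragraph{Entropies and logarithmic barriers.}
All positive multiples of $s^2$ and $\e^s$ on $\RR$, and of $-\log s$ and $s\log s$ on $(0,\infty)$, are log-Laplace transforms. The underlying measures are Gaussian, Poisson, gamma-type and totally skewed $1$-stable, respectively. Let $\varphi$ be a positive combination of such functions of affine forms. If Assumption~\ref{as:functions} holds relative to $\varphi$, then Theorem~\ref{thm:main} applied with $\psi=\alpha\varphi$ gives $\tO(\kappa\sqrt d)$ queries. This covers the Boltzmann--Shannon, Burg and Fermi--Dirac entropies, and weighted logarithmic barriers of polytopes. The number of affine forms enters only through $\kappa$.

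\paragraph{Log-partition functions and the matrix barrier.}
The function $\log\sum_j\e^{\dotp{a_j}{x}+b_j}$ is a log-Laplace mirror map. Hence so are logistic and multinomial losses, whatever the size of the covariates. The same is true of $-\frac12\log\det X$ on positive definite matrices, because $(\det X)^{-1/2}$ is proportional to $\int\e^{-\dotp{v}{Xv}}\diff v$. In these geometries the bound is $\tO(\kappa\sqrt d+1/\alpha)$.

\paragraph{The hyperbolic entropy.}
\citet{lauliu} use the separable mirror map with $\varphi_i''(s)=(s^2+b_i^2)^{-1/2}$, $b_i>0$. Since $|\varphi_i'''|\le b_i^{-1/2}(\varphi_i'')^{3/2}$, Corollary~\ref{cor:sc} with $k=1$ gives $\tO(\kappa\sqrt d+1/(\alpha\min_ib_i))$ queries. Their condition on modified self-concordance bounds the second term by a constant. In that regime we sample the unsmoothed target with $\tO(\kappa\sqrt d)$ queries.

\section{Discussion}
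For log-Laplace mirror maps, the relative convexity and smoothness conditions used in optimization also suffice for high-accuracy sampling at a cost proportional to $\sqrt d$. Three questions remain open. First, Theorem~\ref{thm:step} holds for every convex reference function, but our outer chain does not. We do not know whether $\tO(\kappa\sqrt d)$ queries suffice for all mirror maps. Second, we have not bounded the arithmetic cost. That would require discretizing \eqref{eq:loc} and estimating the moments of the known measures by sampling. Third, the variance inequality and the step size are sharp in the senses stated above, but we prove no lower bound against arbitrary algorithms. The smaller exponents known in smooth Euclidean sampling may have analogues here.

\begin{thebibliography}{99}\small
\bibitem[Ahn and Chewi(2021)]{ahn} K.~Ahn and S.~Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. \emph{NeurIPS}, 2021.
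\bibitem[Altschuler and Chewi(2024)]{ac} J.~M. Altschuler and S.~Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. \emph{J. ACM}, 71, 2024.
\bibitem[Bauschke et~al.(2017)]{bbt} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem[Bobkov and Ledoux(2000)]{bl} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.
\bibitem[Chen et~al.(2022)]{ccsw} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[Chen et~al.(2026a)]{ccrz} F.~Chen, S.~Chewi, A.~Rakhlin, and M.~S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
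\bibitem[Chen et~al.(2026b)]{cclz} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.
\bibitem[Chernoff(1973)]{chernoff} P.~R. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. \emph{J. Funct. Anal.}, 12, 1973.
\bibitem[Cordero-Erausquin(2017)]{ce} D.~Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. \emph{Canad. J. Math.}, 69, 2017.
\bibitem[Cordero-Erausquin and Figalli(2019)]{cf} D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 39, 2019.
\bibitem[Cordero-Erausquin et~al.(2004)]{cfm} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214, 2004.
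\bibitem[Cordero-Erausquin and Klartag(2015)]{ck} D.~Cordero-Erausquin and B.~Klartag. Moment measures. \emph{J. Funct. Anal.}, 268, 2015.
\bibitem[Eldan(2013)]{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Fan et~al.(2023)]{fyc} J.~Fan, B.~Yuan, and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
\bibitem[Fathi(2019)]{fathi} M.~Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 47, 2019.
\bibitem[Fradelizi et~al.(2016)]{fmw} M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 2016.
\bibitem[Gopi et~al.(2023)]{gllst} S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen, and K.~Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. \emph{COLT}, 2023. Corrected version: arXiv:2302.06085v3.
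\bibitem[Gu et~al.(2026)]{gst} A.~Gu, B.~Shi, and K.~Tian. Functional stochastic localization. arXiv:2602.03999, 2026.
\bibitem[Klartag(2014)]{klartag14} B.~Klartag. Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, 2014.
\bibitem[Klartag(2023)]{klartag23} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem[Lau and Liu(2022)]{lauliu} T.~T.-K. Lau and H.~Liu. Bregman proximal Langevin Monte Carlo via Bregman--Moreau envelopes. arXiv:2207.04387, 2022.
\bibitem[Lee et~al.(2021)]{lst} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[Li et~al.(2022)]{li} R.~Li, M.~Tao, S.~S. Vempala, and A.~Wibisono. The mirror Langevin algorithm converges with vanishing bias. \emph{ALT}, 2022.
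\bibitem[Liu and Chewi(2026)]{liuchewi} L.~Liu and S.~Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.
\bibitem[Lu et~al.(2018)]{lfn} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem[Nesterov(2018)]{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2nd edition, 2018.
\bibitem[Nguyen(2014)]{nguyen} V.~H. Nguyen. Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem. \emph{J. Funct. Anal.}, 266, 2014.
\bibitem[OpenAI(2026a)]{oaisub} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
\bibitem[OpenAI(2026b)]{oailbm} OpenAI. The logarithmic Brunn--Minkowski conjecture. Preprint, 2026 (cited from memory).
\bibitem[Srinivasan et~al.(2024)]{sww} V.~Srinivasan, A.~Wibisono, and A.~Wilson. Fast sampling from constrained spaces using the Metropolis-adjusted mirror Langevin algorithm. \emph{COLT}, 2024.
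\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Yuan et~al.(2026)]{ygc} B.~Yuan, W.~Guo, and Y.~Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.
\bibitem[Zhang et~al.(2020)]{zhang} K.~S. Zhang, G.~Peyr\'e, J.~Fadili, and M.~Pereyra. Wasserstein control of mirror Langevin Monte Carlo. \emph{COLT}, 2020.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\textsc{Appendix}}\end{center}

\section{Proofs of Main Text}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:var}}
By scaling $h$, we may take $\eta=1$. Let $\Omega$ be the open convex set on which $V$ is defined. The functions $V_\pm=(\Phi\pm h)/2$ and $V_0=V-\Phi$ are convex, and their sum is $V$.

\paragraph{Step 1: integrability and the second inequality.}
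Fix $x_0\in\Omega$. Integration by parts along rays from $x_0$ gives $\Ex_\mu\dotp{x-x_0}{\nabla V}\le d$. Subtract from each summand a supporting affine function at $x_0$. After this, each $V_i$ and each $\dotp{x-x_0}{\nabla V_i}$ is nonnegative, and is bounded by the corresponding sum over $i$. Hence $V_i\in L^2(\mu)$ and $\dotp{x-x_0}{\nabla V_i}\in L^1(\mu)$. Varying $x_0$ shows that $\nabla V_i\in L^1(\mu)$. Taking $x_0=a_\mu$ gives
\[
\cJ_\mu(\Phi)\le\cJ_\mu(\Phi)+\cJ_\mu(V_0)=\cJ_\mu(V)\le d .
\]

\paragraph{Step 2: reduction to smooth data.}
Both sides of $\cR_\mu(h)\le\cJ_\mu(\Phi)$ converge when $\mu$ is conditioned on convex bodies $\mathcal K$ increasing to $\Omega$, by Step 1. So fix such a body $\mathcal K\subset\Omega$, and extend the three summands from $\mathcal K$ to Lipschitz convex functions on $\RR^d$. Add $\delta^{-1}\operatorname{dist}(\cdot,\mathcal K)$ to $V_0$, mollify all three at scale $\delta^2$, and add $\delta|x|^2/2$ to $V_0$.

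As $\delta\downarrow0$, the unnormalized densities converge to $\e^{-V}1_{\mathcal K}$ and are bounded by a fixed multiple of $\e^{-|x|}$. The mollified $V_\pm$ converge uniformly, and their gradients converge boundedly almost everywhere. Both sides therefore converge again. We may thus assume that all functions are smooth on $\RR^d$, that $H=\nabla^2V\succeq\delta I$, and that $h$ and $\Phi$ have bounded first and second derivatives. After a translation, $\mu$ is centered.

\paragraph{Step 3: moment coordinates.}
Take $w$ from Fact~\ref{fact:moment}, write $x=\nabla w(y)$, and put $\tau(x)=\nabla^2w(y)$. Expectations are under $\mu$, and repeated indices are summed. Let
\[
\partial_a=\frac{\partial}{\partial x_a},\qquad D_a=\frac{\partial}{\partial y_a}=\tau_{ab}\partial_b,\qquad \partial^\mu_a=\partial_a-\partial_aV .
\]
The adjoint of $\partial_a$ in $L^2(\mu)$ is $-\partial_a^\mu$, and
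\begin{equation}\label{eq:comm}
\partial^\mu_a\partial_b=\partial_b\partial^\mu_a+H_{ab}.
\end{equation}
The tensor $D_c\tau_{ab}$ is the third derivative of $w$, so it is totally symmetric. Integration by parts in $y$ gives $\Ex D_aF=\Ex[x_aF]$ for compactly supported $F$. Equivalently, $\partial_b^\mu\tau_{ab}=-x_a$. Since $\tau$ is bounded, a cutoff extends the identity to $F=\partial_a\Phi$, and so
\begin{equation}\label{eq:stein}
\Ex\tr(\tau\nabla^2\Phi)=\cJ_\mu(\Phi).
\end{equation}
Define the symmetric operator $Lu=\partial_a^\mu D_au=\tau_{ab}\partial_a\partial_bu-x_a\partial_au$. Total symmetry gives $L\tau_{ab}=\partial^\mu_c(\tau_{ae}\partial_e\tau_{bc})$. By \eqref{eq:comm},
\begin{equation}\label{eq:Ltau}
L\tau_{ab}=\partial_c\tau_{ae}\,\partial_e\tau_{bc}-\tau_{ab}+(\tau H\tau)_{ab}.
\end{equation}

For $u\in C_c^\infty(\RR^d)$, put
\[
Z=\nabla^2u,\qquad S=\tau Z\tau,\qquad B=\tau^{1/2}Z\tau^{1/2},\qquad v=(L+1)u,\qquad q=Lv .
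\]
The product rule gives
\[
\partial_b^\mu S_{ab}=(D_a\tau_{ij})Z_{ij}+\tau_{ai}\tau_{jk}\partial_i\partial_j\partial_ku-(\tau Zx)_a=D_av .
\]
Call this vector field $Y_a$. Then $q=\partial_a^\mu Y_a=\partial^\mu_a\partial^\mu_bS_{ab}$, and hence
\begin{equation}\label{eq:divdiv}
\Ex[Fq]=\Ex\tr(S\,\nabla^2F)\qquad\text{for every smooth }F .
\end{equation}

\begin{lemma}\label{lem:tensor}
With $Q=\tr(\tau^{1/2}H\tau^{1/2}B^2)$, we have $\Ex Q\le\Ex q^2$.
\end{lemma}
\begin{proof}
Let $N=\tau^{-1/2}(D_aD_bv)_{ab}\,\tau^{-1/2}$. This symmetric matrix is similar to the Jacobian of $Y$. Two integrations by parts and \eqref{eq:comm} give
\begin{equation}\label{eq:bochner}
\Ex q^2=\Ex\big[\partial_aY_b\,\partial_bY_a+H_{ab}Y_aY_b\big]\ge\Ex|N|^2 .
\end{equation}
Next, $\dotp{N}{B}=(\tau Z)_{cb}\,\partial_cY_b$ and $\partial_cY_b=\partial_e^\mu\partial_cS_{be}-H_{ce}S_{be}$. Therefore
\begin{equation}\label{eq:id1}
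-\Ex\dotp{N}{B}=\Ex[I_1+Q],\qquad I_1=\partial_e(\tau Z)_{cb}\,\partial_cS_{be}.
\end{equation}
Multiplying \eqref{eq:Ltau} by $(Z\tau Z)_{ab}$ and integrating by parts gives
\begin{equation}\label{eq:id2}
0=\Ex\big[I_2+Q-|B|^2\big],\qquad
I_2=\partial_c\tau_{ae}\,\partial_e\tau_{bc}\,(Z\tau Z)_{ab}+D_e\tau_{ab}\,\partial_e(Z\tau Z)_{ab}.
\end{equation}

We claim that $2I_1\ge I_2$ pointwise. Both expressions are unchanged by constant linear changes of coordinates, with $\tau$ transforming as a covariance. So we may assume that $\tau=I$ at the point considered. There $\partial_c\tau_{ab}$ is totally symmetric. Put
\[
E_{bce}=\partial_b\partial_c\partial_eu,\qquad T_{bce}=Z_{bi}\,\partial_i\tau_{ce},\qquad P=E+T,
\]
and let a prime denote the cyclic permutation $T'_{bce}=T_{ebc}$. Then $\partial_e(\tau Z)_{cb}=P_{bce}$ and $\partial_cS_{be}=P_{bce}+T'_{bce}$. Since $E'=E$, we find
\[
I_1=|P|^2+\dotp{E}{T}+\dotp{T}{T'},\qquad I_2=|T|^2+2\dotp{E}{T}+\dotp{T}{T'} .
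\]
Using $|T'|=|T|$, $|P'|=|P|$ and $T-T'=P-P'$, we obtain
\[
2I_1-I_2=2|P|^2-\tfrac12|T-T'|^2=2|P|^2-\tfrac12|P-P'|^2\ge0 .
\]
Finally, subtract \eqref{eq:id2} from twice \eqref{eq:id1}. The claim and \eqref{eq:bochner} yield
\[
\Ex Q\le-2\Ex\dotp{N}{B}-\Ex|B|^2\le\Ex|N|^2\le\Ex q^2 .\qedhere
\]
\end{proof}

\paragraph{Step 4: duality.}
Let $\Psi=\tau^{1/2}\nabla^2\Phi\,\tau^{1/2}$. The matrix $\tau^{1/2}\nabla^2h\,\tau^{1/2}$ lies between $-\Psi$ and $\Psi$. In an eigenbasis of $B$, with eigenvalues $b_i$, this gives
\[
|\tr(S\,\nabla^2h)|\le\sum_i|b_i|\Psi_{ii}\le\sqrt{\tr\Psi}\,\sqrt{\tr(\Psi B^2)}\le\sqrt{\tr\Psi}\,\sqrt Q .
\]
The last step uses $\nabla^2\Phi\preceq H$. By \eqref{eq:stein}, \eqref{eq:divdiv} and Lemma~\ref{lem:tensor},
\begin{equation}\label{eq:dual}
|\Ex[hq]|\le\sqrt{\cJ_\mu(\Phi)}\;\|q\|_{L^2(\mu)}\qquad\text{for all }q\in(L^2+L)C_c^\infty(\RR^d).
\end{equation}
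The operator $L$ is the weighted Laplacian of the metric $\tau^{-1}$ with measure $\mu$. This metric is complete, because $\tau^{-1}\succeq\delta I$. On a complete weighted manifold, every power of the Laplacian is essentially self-adjoint on $C_c^\infty$ \citep{chernoff}. Hence $C_c^\infty$ is a core for the self-adjoint operator $L^2+L$. The functions $q$ in \eqref{eq:dual} are thus dense in the orthogonal complement of its kernel. It follows that the squared distance in $L^2(\mu)$ from $h$ to that kernel is at most $\cJ_\mu(\Phi)$.

It remains to see that every $u$ in the kernel is affine. Choose $u_j\in C_c^\infty$ with $u_j\to u$ and $q_j=(L^2+L)u_j\to0$ in $L^2(\mu)$. Taking $F=u_j$ in \eqref{eq:divdiv} gives $\Ex|\tau^{1/2}\nabla^2u_j\,\tau^{1/2}|^2=\Ex[u_jq_j]\to0$. Therefore $\nabla^2u=0$ as a distribution.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:tail}}
By conditioning on convex bodies, recentering and using Fatou's lemma, we may assume that $r$ and the support of $\mu$ are bounded. Scale $r$, $\eta$ and $\sigma$ together so that $\sigma=1/2$. Then $\eta\le1/(2\sqrt d)$. For $|s|\le1$, put
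\[
F(s)=\min_b\ \log\Ex_\mu\exp\big(sr+\dotp{b}{x-a_\mu}\big).
\]
The objective is smooth, has positive definite Hessian in $b$, and is coercive in $b$ because $a_\mu$ is an interior point of the support. So the minimizer $b(s)$ is smooth, and $F(0)=F'(0)=0$. Implicit differentiation gives $F''(s)=\cR_{\nu_s}(r)$, where $\nu_s\propto\e^{sr+\dotp{b(s)}{x}}\mu$.

We have $V/2\preceq V-sr$. Theorem~\ref{thm:var} applied to $\nu_s$, with $\Phi=V/2$ and parameter $2\eta$, gives $F''\le4\eta^2d\le1$. Hence the centered variables $Y_\pm=\pm r+\dotp{b(\pm1)}{x-a_\mu}$ satisfy $\Ex_\mu\e^{Y_\pm}\le\e^{1/2}\le2$. This implies $\Ex_\mu|Y_\pm|\le4$, and so $\Ex_\mu|\dotp{b(\pm1)}{x-a_\mu}|\le5$. By Fact~\ref{fact:lc} and the Cauchy--Schwarz inequality, $\Ex_\mu\e^{\pm cr}\le C$. Decreasing $c$ and using Jensen's inequality gives the claim.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:slope}}
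The statement is affine-invariant, so let $\mu$ be isotropic. Write $p=p_\mu(h)$ and $r=h-\dotp{p}{\cdot}$. The measure $\mu_0$ is the law of $X$ given $X+\xi$. It\^o's formula applied to \eqref{eq:loc} gives $\diff\mu_t(x)=\mu_t(x)\dotp{x-a_t}{\Sigma_t^{-1/2}\diff W_t}$. Consequently
\begin{equation}\label{eq:cov}
\diff\Cov_{\mu_t}(F_1,F_2)=-\dotp{\Cov_{\mu_t}(x,F_1)}{\Sigma_t^{-1}\Cov_{\mu_t}(x,F_2)}\,\diff t+\diff(\text{local martingale}).
\end{equation}
All integrals to which we apply this are finite and smooth in $(z_t,B_t)$. This follows from Step 1 above and the Gaussian factor in $\mu_t$.

\paragraph{The weights.}
Fact~\ref{fact:lc} gives $\Sigma_t\preceq B_t^{-1}$, so $\dot B_t\succeq B_t$. Hence $B_t\succeq\e^tI$ and $\e^t\Sigma_t\preceq I$. The process does not explode. Indeed, third moments of isotropic log-concave measures are bounded, so $\log\det\Sigma_t$ has drift and volatility bounded in terms of $d$, while $\diff a_t=\Sigma_t^{1/2}\diff W_t$. By \eqref{eq:cov}, $\e^t\Sigma_t$ is a local martingale, and it is bounded. With Fact~\ref{fact:kls}, we get
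\begin{equation}\label{eq:weights}
0\prec A\preceq I,\qquad\Ex A=\Ex\Sigma_0\succeq\gamma I,\qquad\gamma=c/\log d .
\end{equation}

\paragraph{Decay of the variance.}
Let $j_t=\cJ_{\mu_t}(V)=\sum_i\Cov_{\mu_t}(x_i,\partial_iV)$. Theorem~\ref{thm:var} applied to $\mu_t$, with $\Phi=V$, gives
\[
\cR_{\mu_t}(r)\le\eta^2j_t,\qquad 0\le j_t\le d .
\]
By \eqref{eq:cov}, $\e^tj_t$ is a nonnegative local martingale, so $\Ex j_t\le d\e^{-t}$. Let $v_t=\Var_{\mu_t}r$. By \eqref{eq:cov}, its drift is $-(v_t-\cR_{\mu_t}(r))$. The nonnegative process $\e^tv_t$ therefore has drift $\e^t\cR_{\mu_t}(r)\le\eta^2\e^tj_t$. Moreover, $\Ex v_0\le\Var_\mu r\le\eta^2d$. Stopping and Fatou's lemma give
\begin{equation}\label{eq:decay}
\Ex[\e^tv_t]\le\eta^2d\,(1+t).
\end{equation}

\paragraph{The gradient at the end.}
Let $t=\log d$ and $\Delta(x)=h(x)-h(a_t)-\dotp{G}{x-a_t}$. Since $\eta V\pm h$ are convex, any subgradient $\zeta$ of $V$ at $a_t$ satisfies
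\[
|\Delta(x)|\le\eta\big(V(x)-V(a_t)-\dotp{\zeta}{x-a_t}\big).
\]
Thus $\Ex_{\mu_t}|\Delta|\le\eta j_t$. The function $\dotp{G-p}{x-a_t}$ equals $r-\Delta$ minus its mean under $\mu_t$. By Fact~\ref{fact:lc}, $|G-p|_{\Sigma_t}\le C(\sqrt{v_t}+2\eta j_t)$. Using $A\preceq I$, \eqref{eq:decay} and $\e^t=d$, we obtain
\begin{equation}\label{eq:onequery}
\Ex|A(G-p)|\le\Ex|G-p|_A\le C\eta\big(\sqrt{d(1+t)}+d\e^{-t/2}\big)\le C\eta\sqrt{d\log d}.
\end{equation}

\paragraph{Averaging.}
By \eqref{eq:weights} and the matrix Chernoff bound \citep{tropp}, we have $\sum_iA_i\succeq\frac12N\gamma I$ except with probability $d\e^{-N\gamma/8}\le1/8$. By \eqref{eq:onequery} and Markov's inequality, $|\sum_iA_i(G_i-p)|\le CN\eta\sqrt{d\log d}$ except with probability $1/8$. So with probability at least $3/4$, the estimate \eqref{eq:ls} is within $R=C\eta\sqrt d\log^{3/2}d$ of $p$. By Hoeffding's inequality, more than half of the repetitions have this property with probability at least $1-\delta$. In that event the selected ball has radius at most $2R$ and contains a good estimate. Its center is then within $3R$ of $p$.\hfill$\Box$

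\subsection{Proof of Theorem~\ref{thm:step}}
Put $\sigma=c_1/\ell$ for a small universal constant $c_1$, and take the constant in the hypothesis on $\eta$ small compared with $c_1$. Write $\nu_j=\mu^{p_j}$, let $\hat p_j$ be the output of $\mathsf{Slope}(\nu_j,\delta)$, and let $r_j$ be $h-\dotp{\hat p_j}{\cdot}$ centered under $\nu_j$. The potential of $\nu_j$ differs from $V$ by a linear function. Theorem~\ref{thm:var} and Proposition~\ref{prop:slope} therefore give, except with conditional probability $\delta$,
\[
\Var_{\nu_j}r_j=\cR_{\nu_j}(h)+|\hat p_j-p_{\nu_j}(h)|^2_{\Sigma_{\nu_j}}\le C\eta^2d\,\ell^3\le\sigma^2 .
\]
We work on the event that this holds for all $j<J$. Its complement has probability at most $\e^{-\ell}/3$. Corollary~\ref{cor:tail} and a Taylor expansion give $\log\Ex_{\nu_j}\e^{sr_j}\le C\sigma^2$ for $|s|\le2$.

\paragraph{The fixed-point iteration.}
The update of $p_j$ means that $\nu_{j+1}=(\rho\,\nu_j\e^{r_j})^{1/2}/Z_j$. By the Cauchy--Schwarz inequality, $Z_j^2\le\Ex_{\nu_j}\e^{r_j}<\infty$. In particular, the next proposal is integrable. The variational formula for relative entropy gives $-2\Ex_\rho r_j\le\KL(\rho\|\nu_j)+\log\Ex_{\nu_j}\e^{-2r_j}$. Hence
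\[
\KL(\rho\,\|\,\nu_{j+1})=\tfrac12\KL(\rho\,\|\,\nu_j)-\tfrac12\Ex_\rho r_j+\log Z_j\le\tfrac34\KL(\rho\,\|\,\nu_j)+C\sigma^2 .
\]
After $J=\lceil C\ell\rceil$ iterations, $\nu=\nu_J$ satisfies $\KL(\rho\|\nu)\le C\sigma^2$.

\paragraph{The final remainder.}
Let $r$ be $h-\dotp{p_J}{\cdot}$ centered under $\nu$, so that $\rho\propto\e^{-r}\nu$. Pinsker's inequality gives $\Ex_\nu|\diff\rho/\diff\nu-1|\le C\sigma$. Thus, with $\nu$-probability at least $3/4$, $r$ lies in a fixed interval of length $C\sigma$. The same holds for $h-\dotp{p_\nu(h)}{\cdot}$, by Theorem~\ref{thm:var} and Chebyshev's inequality. The difference of these two functions is affine, and lies in an interval of length $C\sigma$ with probability at least $1/2$. By the density bound in Fact~\ref{fact:lc}, its standard deviation is at most $C\sigma$. So $\Var_\nu r\le C\sigma^2$, and Corollary~\ref{cor:tail} gives $\Ex_\nu\e^{s|r|}\le2$ with $s=\ell/(Cc_1)$.

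\paragraph{Rejection.}
Line 6 is the two-sample rejection rule of \citet{fyc}. Put $\Delta=r(X')-r(X)$. Weighting by $\frac12\e^\Delta$ without truncation turns the law of $X$ into a multiple of $\rho$, with total mass $\frac12\Ex_\nu\e^r\,\Ex_\nu\e^{-r}\ge\frac12$. Since $\Ex\e^{s\Delta}\le4$, truncation removes mass at most
\[
\Ex\big[\e^\Delta1_{\{\Delta>\log2\}}\big]\le4\cdot2^{1-s}\le\e^{-\ell}/6
\]
when $c_1$ is small. An accepted point therefore has a law within $\e^{-\ell}/3$ of $\rho$. Each attempt succeeds with probability at least $1/3$, so all $J$ attempts fail with probability at most $\e^{-\ell}/3$. Adding the three errors proves the accuracy claim. The number of queries is at most $CJ\log^2d\,\log(1/\delta)+2J\le C\ell^4$.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:outer}}
Take any coupling of $X^*\sim\pi$ and $X\sim\pi_k$, and draw $\theta\sim P_X$. Let $\omega$ be the law of $(X^*,\theta)$, and let $\Pi(\diff x,\diff\theta)=\pi(\diff x)P_x(\diff\theta)$. Conditioning on $X^*$, and using convexity of relative entropy and \eqref{eq:klchannel}, we get
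\[
\KL(\omega\,\|\,\Pi)\le\Ex\,\KL(P_X\,\|\,P_{X^*})=n\,\Ex D_\psi(X^*,X).
\]
Let $\omega_\theta$ be the law of $X^*$ given $\theta$, and write $\mu P=\int P_x\,\mu(\diff x)$. Conditioning on $\theta$ instead gives
\[
\KL(\omega\,\|\,\Pi)=\KL(\pi_kP\,\|\,\pi P)+\Ex\,\KL(\omega_\theta\,\|\,\rho_\theta).
\]
The first term is at least $\KL(\pi_{k+1}\|\pi)$, by data processing through $\theta\mapsto\rho_\theta$. The potential of $\rho_\theta$ minus $(n+\alpha)\psi$ is convex. By Fact~\ref{fact:transport}, the second term is at least $(n+\alpha)\Ex\,\sD_\psi(\omega_\theta,\rho_\theta)$. Since $\Ex\omega_\theta=\pi$ and $\Ex\rho_\theta=\pi_{k+1}$, mixing the couplings shows that this is at least $(n+\alpha)\sD_\psi(\pi,\pi_{k+1})$. Take the infimum over the initial coupling.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
Normalize $U(x_\star)=0$. Convexity gives $\Ex_\pi U\le\Ex_\pi\dotp{x-x_\star}{\nabla U}\le d$. The inequality $U((x+x_\star)/2)\le U(x)/2$ and a change of variables give $\Ex_\pi\e^{U/2}\le2^d$. Relative strong convexity gives $\alpha D_\psi(\cdot,x_\star)\le U$.

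\paragraph{Initialization and mixing.}
We have $\pi_0\propto\e^{-U_0}$, where $U_0=g+\beta\psi+h(x_\star)+\dotp{p_0}{\cdot-x_\star}$. Since $-2\beta\psi\preceq h\preceq0$,
\begin{equation}\label{eq:U0}
0\le U_0-U\le2\beta D_\psi(\cdot,x_\star)\le2\kappa U .
\end{equation}
By Jensen's inequality, $-\log\Ex_\pi\e^{U-U_0}$ lies between $0$ and $\Ex_\pi(U_0-U)\le2\kappa d$. It follows that both $\KL(\pi\|\pi_0)$ and $\KL(\pi_0\|\pi)$ are at most $2\kappa d$. As $\beta\psi\preceq U_0$, Fact~\ref{fact:transport} gives $\sD_\psi(\pi,\pi_0)\le2d/\alpha$. Iterating Proposition~\ref{prop:outer}, we find that the ideal chain satisfies
\[
\KL(\pi_K\,\|\,\pi)\le n\Big(\frac{n}{n+\alpha}\Big)^{K-1}\frac{2d}{\alpha}\le\frac{2dn}{\alpha}\,\e^{-\ell}.
\]

\paragraph{Implementation.}
The splitting \eqref{eq:split} satisfies $-\eta V\preceq h\preceq\eta V$ with $\eta=2\beta/n$. By the choice of $n$, this $\eta$ is small enough for Theorem~\ref{thm:step}. The first proposal is $\mu^{p_0}\propto\e^{U-U_0}\rho_\theta$. By \eqref{eq:U0}, it is integrable and
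\[
\KL(\rho_\theta\,\|\,\mu^{p_0})\le2\kappa\,\Ex_{\rho_\theta}U .
\]
Along the ideal chain, the variational formula and data processing give
\[
\Ex_{\pi_{k+1}}U\le2\KL(\pi_{k+1}\,\|\,\pi)+2\log\Ex_\pi\e^{U/2}\le4\kappa d+2d\le6\kappa d .
\]
By Markov's inequality, the condition $\KL(\rho_{\theta_k}\|\mu^{p_0})\le\e^\ell$ fails with probability at most $12\kappa^2d\,\e^{-\ell}$ at each ideal step. Whenever it holds, Theorem~\ref{thm:step} lets us couple the implemented step with the ideal one so that they agree except with probability $\e^{-\ell}$. Couple the two chains in this way until they first differ. With Pinsker's inequality, the total variation error of the output is at most
\[
13K\kappa^2d\,\e^{-\ell}+\sqrt{dn\e^{-\ell}/\alpha}.
\]
We have $n/\alpha\le K\le C(\kappa\sqrt d+\alpha^{-1})\ell^{7/2}$. The error is therefore at most $\varepsilon$ when the constant in the definition of $\ell$ is large. A query to $h$ is a query to $f$, so the total number of queries is at most $1+CK\ell^4\le C(\kappa\sqrt d+\alpha^{-1})\ell^8$.\hfill$\Box$

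\subsection{Proof of Corollary~\ref{cor:sc}}
We use the transform of \citet{gllst}, and compare its Hessian with that of the original function.

\begin{lemma}\label{lem:sc}
Let $\varphi$ be a $1$-self-concordant function of $k$ variables, with Fenchel conjugate $\varphi^*$. For $t\ge Ck$, the log-Laplace mirror map $\psi(x)=\log\int\e^{t(\dotp{y}{x}-\varphi^*(y))}\diff y$ satisfies $ct\varphi\preceq\psi\preceq Ct\varphi$ on the domain of $\varphi$.
\end{lemma}
\begin{proof}
Fix $x$, and let $F(y)=\varphi^*(y)-\dotp{y}{x}$. Then $\nabla^2\psi(x)=t^2\Cov(y)$ under the density proportional to $\e^{-tF}$. The function $F$ is $1$-self-concordant, and its Hessian at its minimizer is $\nabla^2\varphi(x)^{-1}$ \citep[Section 5.1]{nesterov}. After an affine change of variables and the addition of a constant, the minimizer is $0$, $F(0)=0$ and $\nabla^2F(0)=I$. We must show that $c/t\le\Var\dotp{u}{y}\le C/t$ for every unit vector $u$.

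Self-concordance gives $I/4\preceq\nabla^2F\preceq4I$ for $|y|\le1/2$. Hence $\int\e^{-tF}\ge(c/t)^{k/2}$. By convexity, $F(y)\ge c|y|$ for $|y|\ge1/4$. Since $\int\e^{-s|y|}\diff y\le(C\sqrt k/s)^k$, the condition $t\ge Ck$ yields
\[
\Ex\big[(1+|y|)^21_{\{|y|\ge1/4\}}\big]\le\e^{-ct}\big(C\sqrt{k/t}\big)^k\le\e^{-ct}.
\]
Conditionally on $|y|\le1/2$, the covariance is at most $4I/t$ by Fact~\ref{fact:lc}. Together with the tail estimate, this proves the upper bound.

For the lower bound, take a smooth $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le C$, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$. Put $\zeta=t\chi\,\partial_uF-\partial_u\chi$. Integration by parts gives
\[
\Ex\zeta=0,\qquad\Ex[\dotp{u}{y}\zeta]=\Ex\chi\ge\tfrac12,\qquad\Ex\zeta^2=\Ex\big[(\partial_u\chi)^2+t\chi^2\partial_u^2F\big]\le Ct .
\]
The Cauchy--Schwarz inequality now gives $\Var\dotp{u}{y}\ge c/t$.
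\end{proof}

Each $M^2\varphi_j$ is $1$-self-concordant. Apply Lemma~\ref{lem:sc} to each of them with the same $t=Ck$, substitute the affine maps, and add. This gives a log-Laplace mirror map $\psi$ with $cM^2k\,\varphi\preceq\psi\preceq CM^2k\,\varphi$. Assumption~\ref{as:functions} then holds relative to $\psi$, with constants $\alpha/(CM^2k)$ and $C\beta/(M^2k)$. Theorem~\ref{thm:main} gives the stated bound.\hfill$\Box$

\end{document}
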